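# $l_1$-$l_2$ Regularization of Split Feasibility Problems Beyond the $l_1$ Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many problems in imaging and treatment planning ask for a sparse nonnegative point $x\in C$ with $Ax\in Q$, where the columns of $A$ are strongly correlated. Moudafi and Gibali proposed to regularize this split feasibility problem by $\|x\|_1-\|x\|_2$ instead of $\|x\|_1$, and to solve it by the DC algorithm (DCA). We prove that this saves a constant fraction of the measurements. Our matrices are random with column correlation $\rho\in(0,1)$, and include $0/1$ Bernoulli matrices. For nonnegative signals with any amplitude distribution of finite variance, DCA recovers the signal from every starting point at sampling rates strictly below the Donoho–Tanner threshold, where $l_1$ minimization fails. With exact data it needs a number of linear programs that does not depend on the dimension. For general $C$ and bounded $Q$ it converges linearly down to the noise level. When the signal has enough small entries we find the exact threshold, which is explicit and strictly decreasing in $\rho$. For signals with equal entries we show that this formula fails.

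## 1 Introduction and Preliminaries

Compressed sensing recovers a sparse vector $\bar x\in\mathbb R^n$ from $m<n$ linear measurements, most often by minimizing the $l_1$ norm. Prior information and measurement errors can be described by closed convex sets $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$. This leads to the split feasibility problem [4] of finding $x\in C$ with $Ax\in Q$, whose $l_1$ regularization extends the $Q$-Lasso [1]. In spectral unmixing [7] and radiation therapy, both $\bar x$ and $A$ are nonnegative, and the columns of $A$ are far from orthogonal.

For such coherent matrices, experiments favor the penalty $r(x)=\|x\|_1-\|x\|_2$, see [7, 14, 20]. This led Moudafi and Gibali [15] to the problem
$$\min_{x\in C}\ \tfrac12\|(I-P_Q)Ax\|_2^2+\gamma\,(\|x\|_1-\|x\|_2).\tag{1.1}$$
They applied DCA [17], forward-backward splitting and the Mine–Fukushima method, and studied the stationarity of limit points. The question behind their proposal is whether these algorithms find sparse solutions that $l_1$ regularization misses.

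Recovery conditions for global minimizers of $r$ are given in [20, 3, 9]. Hu, Wang and Yang [9] point out that the standard algorithms were only known to reach stationary points, and they prove that two modified thresholding schemes approach $\bar x$. Their restricted isometry hypotheses are of the kind under which $l_1$ already succeeds. Li, Rangapuram and Slawski [12] proposed a negative $l_2$ penalty on the simplex and tested it numerically in compressed sensing. A different method, two-step reweighted $l_1$, provably improves on the $l_1$ threshold for Gaussian matrices when the amplitudes have enough mass near zero [10]. To our knowledge, no such result was available for the algorithms that solve (1.1).

We let $n\to\infty$ under the following assumptions. The abbreviation w.h.p. means "with probability tending to one", and $\mathbf 1$ is the vector of ones.

**(A1)** We have $m/n\to\delta\in(0,1)$, and for a fixed $\rho\in[0,1)$,
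$$A=\sqrt{1-\rho}\;G+\sqrt\rho\;\xi\mathbf 1^t .$$
The $m\times(n+1)$ matrix $\Pi=[G,\xi]$ has independent symmetric entries with variance one and uniformly bounded fifth absolute moments.

**(A2)** The signal $\bar x\ge0$ is deterministic, with support $S$ of size $s$, and $s/n\to\varepsilon\in(0,1)$. The empirical distribution of the numbers $s\bar x_i/\|\bar x\|_1$, $i\in S$, converges together with its second moment to the law of a random variable $X>0$ with $\mathbb EX=1$ and $\mathbb EX^2<\infty$.

The cosine of the angle between two columns of $A$ tends to $\rho$. We may also take $\xi=\mathbf 1$, because multiplying the rows by independent random signs restores (A1) and does not change $h\mapsto\|Ah\|_2$. Up to scaling, the model therefore contains the fair $0/1$ Bernoulli matrix ($\rho=1/2$) and the matrix with independent entries uniform on $[0,1]$ ($\rho=3/4$).

Let $g$ be a standard normal variable independent of $X$. Define
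$$\kappa=\frac{\rho}{\mathbb EX^2}=\lim\frac{\rho\,\|\bar x\|_1^2}{s\,\|\bar x\|_2^2},\qquad \kappa_X=\inf_{0<t\le1}\frac{\mathbb E(1-X/t)_+^2}{t(2-t)},\tag{1.2}$$
and, for $0\le\nu<1$,
$$\psi(\nu)=\min_{\theta\ge0}\Big\{\varepsilon\big(1+(1-\nu)\theta^2\big)+(1-\varepsilon)\,\mathbb E(g-\theta)_+^2\Big\}.\tag{1.3}$$
The number $\psi(0)$ is the Donoho–Tanner threshold for nonnegative signals [6, 19]. Our main results are the following.

* $l_1$ regularization fails for $\delta<\psi(0)$, whatever $\rho$ is.
* For every $\rho>0$ and every $X$, there is $\delta^*<\psi(0)$ such that DCA succeeds from every starting point when $\delta>\delta^*$.
* If $0<\kappa\le\kappa_X$, the threshold of DCA and of global $l_1$-$l_2$ minimization is exactly $\psi(\kappa)$. For squared Gaussian amplitudes this holds for all $\rho\in(0,1)$ and all $\varepsilon$.

A gain of order $n$ may be surprising, since the gradient of $\|x\|_2$ has typical entries of order $n^{-1/2}$. The reason is that for $\rho>0$ the measurements nearly determine $\sum_ix_i$, a fact familiar from nonnegative least squares [18, 11]. On the nonnegative feasible points, $\|x\|_1$ then varies on the same scale as $\|x\|_2$.

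We test stationary points against the true signal, as Loh and Wainwright [13] do for separable penalties and Dhifallah, Thrampoulidis and Lu [5] do for iterated linear programs in phase retrieval. We then bound a Gaussian width by means of multipliers, following [8, 19]. The main new step is to let a multiplier vary with the distance to $\bar x$, so that the small entries of $\bar x$ offset the concavity of $r$ at every distance.

We record some properties of $\psi$. The minimizer $\theta=\theta_\nu$ in (1.3) is positive and satisfies
$$(1-\varepsilon)\,\mathbb E(g-\theta)_+=\varepsilon(1-\nu)\theta.\tag{1.4}$$
Hence $\psi$ is strictly decreasing. It is also concave, and $\psi<1$. Gaussian integration by parts gives $\theta\,\mathbb E(g-\theta)_+^2\le\mathbb E[g(g-\theta)_+^2]=2\,\mathbb E(g-\theta)_+$. With (1.4) we obtain
$$\psi(\nu)=\varepsilon+(1-\varepsilon)\,\mathbb E[g(g-\theta)_+],\qquad \psi(\nu)\le\varepsilon\big(3+(1-\nu)\theta^2\big).\tag{1.5}$$
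As $\varepsilon\to0$, (1.4) gives $\theta_\nu^2\sim2\log(1/\varepsilon)$, and so
$$\psi(\nu)\sim2(1-\nu)\,\varepsilon\log(1/\varepsilon).\tag{1.6}$$
Thus $\kappa$ is the fraction of measurements saved at the threshold $\psi(\kappa)$ for very sparse signals.

Let $\mathbf g=(g_1,\dots,g_{n+1})$ be a standard normal vector, and write $\mathbf g'=(g_1,\dots,g_n)$. For a closed subset $\Omega$ of the unit sphere and a closed convex cone $K\neq\{0\}$ in $\mathbb R^{n+1}$, put
$$w(\Omega)=\mathbb E\max_{z\in\Omega}\langle\mathbf g,z\rangle,\qquad \operatorname{sdim}K=\mathbb E\max_{z\in K,\ \|z\|_2=1}\langle\mathbf g,z\rangle_+^2 .$$
We use three published results. Parts (i) and (ii) below are special cases of Theorems II and I of Oymak and Tropp [16]. Part (iii) is a special case of [2, Theorem I].

**Lemma 1.1.** *Let $\Pi$ be as in (A1), and let $\Omega=\Omega_n$ and $K=K_n$ be deterministic.*

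*(i) If $\limsup w(\Omega)/\sqrt n<\sqrt\delta$, there is $c_1>0$ such that w.h.p. $\|\Pi z\|_2\ge c_1\sqrt m$ for all $z\in\Omega$.*

*(ii) If $\liminf\operatorname{sdim}K/n>\delta$, then w.h.p. $K\cap\ker\Pi\ne\{0\}$.*

*(iii) If $\Pi$ is Gaussian and $\operatorname{sdim}K\ge m$, then $K\cap\ker\Pi=\{0\}$ has probability at most $4\exp\big(-(\operatorname{sdim}K-m)^2/(8n+8)\big)$.*

Section 2 derives the behavior of the algorithms from one deterministic inequality. Section 3 proves this inequality for random matrices and gives the matching lower bound. The Appendix shows that the exact formula needs a hypothesis on $X$.

## 2 Computational approaches

From now on $C$ and $Q$ are closed convex sets with $\bar x\in C$ and $A\bar x\in Q$. We write $R=\|\bar x\|_2>0$ and $u=\bar x/R$. With $i_C$ the indicator function of $C$, set
$$f(x)=\frac1{2\gamma}\|(I-P_Q)Ax\|_2^2+i_C(x)\quad(\gamma>0),\qquad f=i_{C\cap A^{-1}Q}\quad(\gamma=0).$$
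Minimizing $f+r$ is problem (1.1) when $\gamma>0$, and is its constrained form when $\gamma=0$.

Recall that $y\in\partial\|x\|_2$ means $\|y\|_2\le1$ and $\langle y,x\rangle=\|x\|_2$. A point $x$ is *stationary* if it minimizes $f+\|\cdot\|_1-\langle y,\cdot\rangle$ for some $y\in\partial\|x\|_2$. Every local minimizer of $f+r$ is stationary. For $\gamma>0$ and $x\ne0$, this is the notion used in [15].

The inequality we need is the following, for some constants $c,L>0$ and all $y\in\partial\|x\|_2$:
$$c\,\|x-\bar x\|_2\le\|x\|_1-\|\bar x\|_1-\langle y,x-\bar x\rangle+\frac L{\sqrt m}\,\|A(x-\bar x)\|_2.\tag{2.1}$$
For bounded $Q$, we define the noise level
$$\eta=\frac{L\operatorname{diam}Q}{\sqrt m}+\frac{L^2\gamma}{2m}.$$

### 2.1 DCA

Starting from any $x^0\in\mathbb R^n$, DCA chooses
$$y^k\in\partial\|x^k\|_2,\qquad x^{k+1}\in\operatorname*{argmin}_x\ f(x)+\|x\|_1-\langle y^k,x\rangle.\tag{2.2}$$

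**Proposition 2.1.** *Suppose that $Q$ is bounded and that (2.1) holds for all $x\in C$. Put $q=2/(2+c)$. Then $f+r$ is coercive, the subproblems in (2.2) have solutions, and the following hold.*

*(i) Every stationary point $x$ satisfies $\|x-\bar x\|_2\le\eta/c$.*

*(ii) Every DCA sequence satisfies*
$$\|x^{k+1}-\bar x\|_2\le\frac{2R}{c}\,q^k+\frac{c+2}{c^2}\,\eta .$$

*(iii) If $\gamma=0$ and $Q=\{A\bar x\}$, then $\bar x$ is the unique minimizer and the unique stationary point, and $x^{k+1}=\bar x$ whenever $4q^k<c^2$.*

*Proof.* For $x\in C$ and $y\in\partial\|x\|_2$, put $e(y)=R-\langle y,\bar x\rangle\in[0,2R]$. Then
$$\|x\|_1-\|\bar x\|_1-\langle y,x-\bar x\rangle=r(x)-r(\bar x)-e(y).\tag{2.3}$$
We have $\|A(x-\bar x)\|_2\le\|(I-P_Q)Ax\|_2+\operatorname{diam}Q$. By Young's inequality, the last term of (2.1) is therefore at most $f(x)+\eta$. Hence
$$c\|x-\bar x\|_2+e(y)\le f(x)+r(x)-r(\bar x)+\eta.\tag{2.4}$$
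So $f+r$ is coercive. The objective in (2.2) is lower semicontinuous and majorizes $f+r$, so it attains its minimum.

Write $e_k=e(y^k)$. Comparing $x^{k+1}$ with $\bar x$ in (2.2) gives
$$f(x^{k+1})+r(x^{k+1})\le\|\bar x\|_1-\langle y^k,\bar x\rangle=r(\bar x)+e_k .$$
Together with (2.4), this yields
$$c\|x^{k+1}-\bar x\|_2+e_{k+1}\le e_k+\eta.\tag{2.5}$$

(i) A stationary point generates a constant sequence $(x^k,y^k)$. Apply (2.5) to it.

(ii) We have $e(y)=R-\|x\|_2+\langle y,x-\bar x\rangle\le2\|x-\bar x\|_2$. So (2.5) gives $e_{k+1}\le q(e_k+\eta)$, and therefore $e_k\le2Rq^k+2\eta/c$. Insert this into (2.5).

(iii) Here $\eta=0$. A minimizer exists, so the first two claims follow from (i). Let $h=x^{k+1}-\bar x$, so that $Ah=0$. Apply (2.1) at $\bar x+th$, use the convexity of $\|\cdot\|_1$, divide by $t$ and let $t\downarrow0$. Together with the minimality of $x^{k+1}$, this gives
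$$c\|h\|_2\le\|x^{k+1}\|_1-\|\bar x\|_1-\langle u,h\rangle\le\langle y^k-u,h\rangle .$$
Since $\|y^k-u\|_2^2\le2e_k/R\le4q^k<c^2$, we conclude that $h=0$. ∎

**Remark 2.1.** The analysis of DCA in [15] assumes asymptotic regularity, which is verified there for special sets $Q$. It is not needed here. In (iii), each step is a linear program when $C$ is a polyhedron.

### 2.2 Forward-backward splitting algorithm

Let $\gamma>0$, $l(x)=\frac1{2\gamma}\|(I-P_Q)Ax\|_2^2$ and $0<\beta<\gamma/\|A\|^2$. Starting from $x^0\in C$, the algorithm chooses
$$x^{k+1}\in\operatorname*{argmin}_{x\in C}\ r(x)+\frac1{2\beta}\|x-x^k+\beta\nabla l(x^k)\|_2^2 .$$

**Proposition 2.2.** *Under the hypotheses of Proposition 2.1, $\limsup_k\|x^k-\bar x\|_2\le\eta/c$.*

*Proof.* We use the standard descent argument, see [14]. The gradient of $l$ is $\|A\|^2/\gamma$-Lipschitz, so each step lowers $f+r$ by at least $\frac12(1/\beta-\|A\|^2/\gamma)\|x^{k+1}-x^k\|_2^2$. By coercivity, $(x^k)$ is bounded and $x^{k+1}-x^k\to0$. For $y^{k+1}\in\partial\|x^{k+1}\|_2$, optimality gives
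$$y^{k+1}-\nabla l(x^k)+(x^k-x^{k+1})/\beta\in\partial(\|\cdot\|_1+i_C)(x^{k+1}).$$
Both subdifferentials have closed graphs, so every limit point is stationary. Now apply Proposition 2.1(i). ∎

**Remark 2.2.** Proposition 2.1(i) applies equally to any stationary point produced by the Mine–Fukushima algorithm.

## 3 Phase transition

We now assume (A1) and (A2). Inequality (2.1) is unchanged when $x$ and $\bar x$ are multiplied by the same positive number, so we normalize $\|\bar x\|_1=s$. Then $R^2/n\to\varepsilon\,\mathbb EX^2$. Put
$$\mu=\sqrt{\rho/(1-\rho)},\qquad Bh=\big(h,\ \mu\langle\mathbf 1,h\rangle\big)\in\mathbb R^{n+1},$$
so that $A=\sqrt{1-\rho}\;\Pi B$.

### 3.1 Recovery

Let $\rho>0$. For a given $\theta>0$, define
$$H(a)=\mathbb E(\theta+g-aX)_+^2\qquad(a\ge0),$$
$$M(\lambda,\sigma)=\varepsilon\Big(1+\theta^2-2\theta\lambda+\frac{\lambda^2}\kappa\Big)+(1-\varepsilon)\,\mathbb E(g-\theta)_+^2-\varepsilon H\Big(\lambda+\frac1\sigma\Big).$$
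The function $H$ is continuous, positive and nonincreasing. It tends to zero at infinity because $X>0$. In the next lemma, $\sigma$ measures the distance to $\bar x$, and $2\lambda\sigma d$ is the cost of the concavity of $r$.

**Lemma 3.1.** *Let $\theta>0$, $0<d<\delta$ and $\bar\sigma\in(0,\infty]$. Suppose that for every $\sigma\in(0,\bar\sigma)$ there is $\lambda\in[0,\theta]$ with*
$$M(\lambda,\sigma)+2\lambda\sigma d\le d.\tag{3.1}$$
*Then there are $c,L>0$, independent of $n$, such that w.h.p. (2.1) holds for all $x\in\mathbb R^n$ with $\|B(x-\bar x)\|_2<\bar\sigma\sqrt{dn}$.*

*Proof.* Fix $c\in(0,1]$ with
$$\sqrt d+c\,\theta\sqrt{\varepsilon\,\mathbb EX^2}<\sqrt\delta.\tag{3.2}$$
For $x\ne\bar x$, write
$$h=x-\bar x,\qquad\tau=\langle\mathbf 1,h\rangle,\qquad N=\|Bh\|_2,\qquad\sigma=N/\sqrt{dn}.$$
Thus $\|h\|_2^2+\mu^2\tau^2=N^2$. Splitting $x=x^+-x^-$ into its positive and negative parts, we have $\|x\|_1-\|\bar x\|_1=\tau+2\|x^-\|_1$.

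Call $x$ *bad* if $\sigma<\bar\sigma$ and, for some $y\in\partial\|x\|_2$,
$$\tau+2\|x^-\|_1-\langle y,h\rangle\le cN.\tag{3.3}$$
Let $\Omega$ be the closure of $\{Bh/N: x\text{ bad}\}$. This set is deterministic. It is nonempty, since $(1-t)\bar x$ is bad for small $t>0$.

*Step 1: inequalities for bad points.* Let $p=\langle y,h\rangle$. From (3.3),
$$\|x^-\|_1\le(1+1/\mu)N,\qquad(-p)_+\le|\tau|+cN .$$
Since $\|x\|_2\,y=x$, we have $\|x\|_2\,p=\langle\bar x,h\rangle+\|h\|_2^2$. Moreover $p=\|x\|_2-\langle y,\bar x\rangle\ge\|x\|_2-R$, so $p<0$ implies $\|x\|_2<R$. In all cases, therefore,
$$-\langle\bar x,h\rangle\le\|h\|_2^2+R\,(-p)_+\le N^2+R|\tau|+cRN.\tag{3.4}$$
Put $\tilde h=x^+-\bar x=h+x^-$. Since $\bar x\ge0$,
$$\tilde h\ge-\bar x,\qquad\|\tilde h\|_2\le\|h\|_2,\qquad\langle\bar x,\tilde h\rangle\ge\langle\bar x,h\rangle .$$

*Step 2: the width of $\Omega$.* Let $x$ be bad, let $\lambda$ satisfy (3.1) for its value of $\sigma$, and put $v=\mathbf g'-\theta\mathbf 1+\lambda\bar x$. By Step 1,
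$$\begin{aligned}\langle\mathbf g,Bh\rangle&=\langle v,\tilde h\rangle-\lambda\langle\bar x,\tilde h\rangle-\langle\mathbf g'-\theta\mathbf 1,x^-\rangle+(\theta+\mu g_{n+1})\tau\\&\le\langle v,\tilde h\rangle+\lambda R|\tau|+\lambda N^2+(c\theta R+Z_n)N,\end{aligned}\tag{3.5}$$
where $Z_n=(1+1/\mu)(\|\mathbf g'\|_\infty+\theta)+\theta/\mu+|g_{n+1}|$. Note that $\mathbb EZ_n=O(\sqrt{\log n})$.

Maximizing a quadratic over $\tilde h_i\ge-\bar x_i$ gives
$$v_i\tilde h_i\le\frac{\tilde h_i^2}{2\sigma}+\frac\sigma2\Big[v_i^2-\big(-v_i-\bar x_i/\sigma\big)_+^2\Big].$$
Also $\lambda R|\tau|\le\mu^2\tau^2/(2\sigma)+\sigma\lambda^2R^2/(2\mu^2)$. Adding these inequalities,
$$\langle v,\tilde h\rangle+\lambda R|\tau|\le\frac{N^2}{2\sigma}+\frac{\sigma n}2M_n(\lambda,\sigma),\tag{3.6}$$
where
$$nM_n(\lambda,\sigma)=\sum_{i\in S}v_i^2+\frac{\lambda^2R^2}{\mu^2}+\sum_{i\notin S}(g_i-\theta)_+^2-\sum_{i\in S}\Big(\theta-g_i-\big(\lambda+\tfrac1\sigma\big)\bar x_i\Big)_+^2 .$$

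We claim that $\Delta_n=\sup_{0\le\lambda\le\theta,\ \sigma>0}|M_n-M|$ tends to zero in $L^1$. The first three terms, divided by $n$, form a quadratic polynomial in $\lambda$. By (A2) and the law of large numbers, its coefficients converge in $L^1$ to those of the polynomial part of $M$. Here we use $(1+\mu^{-2})\,\mathbb EX^2=1/\kappa$.

For the last term, let $H_n(a)=s^{-1}\sum_{i\in S}(\theta-g_i-a\bar x_i)_+^2$. For each $a\ge0$, its mean tends to $H(a)$ and its variance is $O(1/s)$. The functions $H_n$ are nonnegative and nonincreasing, while $H$ is continuous and vanishes at infinity. Comparison on a finite grid therefore gives $\mathbb E\sup_a|H_n(a)-H(a)|\to0$. This proves the claim.

Now divide (3.5) by $N=\sigma\sqrt{dn}$, and use (3.6) and (3.1):
$$\begin{aligned}\frac{\langle\mathbf g,Bh\rangle}N&\le\frac{\sqrt{dn}}2+\frac12\sqrt{\frac nd}\,\big(M_n(\lambda,\sigma)+2\lambda\sigma d\big)+c\theta R+Z_n\\&\le\sqrt{dn}+\frac12\sqrt{\frac nd}\,\Delta_n+c\theta R+Z_n .\end{aligned}$$
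The last bound does not depend on $x$. By (3.2), $\limsup w(\Omega)/\sqrt n<\sqrt\delta$.

*Step 3: conclusion.* By Lemma 1.1(i), w.h.p. every bad $x$ satisfies $\|Ah\|_2\ge c_1\sqrt{(1-\rho)m}\,N$. We always have
$$\|x\|_1-\|\bar x\|_1-\langle y,h\rangle\ge\tau-\|h\|_2\ge-(1+1/\mu)N .$$
So (2.1) holds at bad points with $L=(2+1/\mu)/(c_1\sqrt{1-\rho})$. At the other points with $\sigma<\bar\sigma$, it holds because (3.3) fails. ∎

**Theorem 3.2.** *Let $0<\rho<1$. There is a number $\delta^*$, depending only on $\varepsilon$, $\rho$ and the law of $X$, with*
$$\delta^*<\psi(0)\qquad\text{and}\qquad\delta^*\le\psi\big(\min\{\kappa,\kappa_X\}\big),$$
*that has the following property. If $\delta>\delta^*$, there are $c,L>0$, independent of $n$, such that w.h.p. (2.1) holds for all $x\in\mathbb R^n$. On this event, Propositions 2.1 and 2.2 apply simultaneously to all $C$, all bounded $Q$, all admissible $\gamma$ and all starting points.*

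*Proof.* We verify (3.1), with $\bar\sigma=\infty$, for two values of $d$.

(a) *A value below $\psi(0)$.* Take $\theta=\theta_0$ and $\sigma_0=\varepsilon\theta/4$, and let $d$ equal
$$d_0=\psi(0)-\varepsilon\min\{\kappa\theta^2/2,\ H(1/\sigma_0)\}.$$
Since $\psi(0)>\varepsilon\theta^2$, we have $0<d_0<\psi(0)<1$.

For $\sigma\le\sigma_0$, choose $\lambda=\kappa\theta$. Then $M\le\psi(0)-\varepsilon\kappa\theta^2$ and $2\lambda\sigma d\le\varepsilon\kappa\theta^2/2$. For $\sigma>\sigma_0$, choose $\lambda=0$. Then $M\le\psi(0)-\varepsilon H(1/\sigma_0)$. In both cases (3.1) holds.

(b) *The value $d=\psi(\nu)$, when $\nu=\min\{\kappa,\kappa_X\}>0$.* Take $\theta=\theta_\nu$. Given $\sigma>0$, choose
$$t=\min\Big\{1,\ \frac{\sigma d}{\varepsilon\theta}\Big\},\qquad\lambda=\nu\theta(1-t).$$
Since $\nu\le\kappa$, we have $\theta^2-2\theta\lambda+\lambda^2/\kappa\le(1-\nu)\theta^2+\nu\theta^2t^2$. Also $2\lambda\sigma d=2\varepsilon\nu\theta^2t(1-t)$, whether or not $t=1$. Hence
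$$M(\lambda,\sigma)+2\lambda\sigma d-d\le\varepsilon\big[\nu\theta^2\,t(2-t)-H(\lambda+1/\sigma)\big].\tag{3.7}$$

To bound $H$ from below, put $W=1+g/\theta$ and $b=1+3/\theta^2$. Then
$$\mathbb EW^3=b,\qquad\mathbb EW^4=1+\frac6{\theta^2}+\frac3{\theta^4}\le b^2 .$$
By (1.5), $d\le\varepsilon\theta^2(b-\nu)$. Since $\sigma\ge\varepsilon\theta t/d$, it follows that
$$\frac{\lambda+1/\sigma}\theta\le\nu+\frac{d}{\varepsilon\theta^2t}\le\nu+\frac{b-\nu}t\le\frac bt .$$

Let $\Lambda(z)=\mathbb E(1-X/z)_+^2$. By (1.2), $\Lambda(z)\ge\nu z(2-z)$ for $0<z\le1$. This remains true for $z>1$, because $\Lambda$ is nondecreasing and $z(2-z)\le1$. Conditioning on $W$, we obtain
$$\begin{aligned}\frac{H(\lambda+1/\sigma)}{\theta^2}&\ge\mathbb E\Big(W-\frac{bX}t\Big)_+^2=\mathbb E\Big[W^2\Lambda\Big(\frac{tW}b\Big);\ W>0\Big]\\&\ge\nu\,\mathbb E\Big[\frac{2tW^3}b-\frac{t^2W^4}{b^2}\Big]\ge\nu\,t(2-t).\end{aligned}$$
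The restriction $W>0$ could be dropped because the last integrand is nonpositive for $W\le0$. So the right side of (3.7) is nonpositive, and (3.1) holds.

The theorem follows from Lemma 3.1 with $\delta^*=\min\{d_0,\psi(\min\{\kappa,\kappa_X\})\}$. If $\kappa_X=0$, this minimum is $d_0$ and part (b) is not needed. ∎

### 3.2 Failure

**Theorem 3.3.** *Let $0\le\rho<1$, and let $C=\mathbb R^n$ or $C=\mathbb R_+^n$. The following hold w.h.p., simultaneously for all $Q$ and all $\gamma\ge0$.*

*(i) If $\delta<\psi(\kappa)$, then $\bar x$ is not a stationary point of $f+r$.*

*(ii) If $\delta<\psi(0)$, then $\bar x$ does not minimize $f+\|\cdot\|_1$.*

*If $\Pi$ is Gaussian, there is $\zeta_0>0$, independent of $n$, such that these conclusions extend to all $x$ with $\|x-\bar x\|_2\le\zeta_0R$.*

*Proof.* Let $\alpha=1$ in case (i) and $\alpha=0$ in case (ii). Write $\theta=\theta_{\alpha\kappa}$ and $\psi=\psi(\alpha\kappa)$, and put
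$$p=\alpha\,\theta(1-\rho)\sqrt{\varepsilon/\mathbb EX^2},\qquad\text{so that}\qquad\mu^2p^2=\alpha\,\varepsilon\kappa(1-\rho)\theta^2 .$$
Since $\delta<\psi$, we can fix $\zeta>0$ and $\delta'$ with
$$\delta<\delta'<\frac{\psi^2}{\psi-\mu^2p^2+\mu^2(p+2\zeta)^2}.\tag{3.8}$$
For $T\subseteq S$, consider the closed convex cone
$$K_T=\big\{Bh:\ h_i\ge0\text{ for }i\in S^c\cup T,\quad\langle\mathbf 1-\alpha u,h\rangle\le-\zeta\|h\|_2\big\}.$$

We bound its statistical dimension from below with a test vector. Set
$$h_i^0=g_i-\theta+\alpha\kappa\theta\,\bar x_i\quad(i\in S),\qquad h_i^0=(g_i-\theta)_+\quad(i\notin S).$$
By (1.4), (1.5) and $\kappa\,\mathbb EX^2=\rho$, the following limits hold in probability:
$$\frac{\langle\mathbf 1,h^0\rangle}n\to0,\quad\frac{\langle\mathbf g',h^0\rangle}n\to\psi,\quad\frac{\alpha\langle u,h^0\rangle}{\sqrt n}\to-p,\quad\frac{\|h^0\|_2^2}n\to\psi-\mu^2p^2 .$$

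Let $T=T_n$ be any deterministic sequence with $|T|=o(n)$. Form $h$ from $h^0$ by setting the entries in $T$ to zero and adding one constant to the entries in $S\setminus T$, chosen so that $\langle\mathbf 1,h\rangle=-(p+2\zeta)\sqrt n$. Convergence of second moments in (A2) implies $\sum_{i\in T}\bar x_i^2=o(n)$. Hence the added constant and $\|h-h^0\|_2/\sqrt n$ tend to zero in probability.

It follows that $\langle\mathbf 1-\alpha u,h\rangle/\sqrt n\to-2\zeta$, and that $\|h\|_2\le\sqrt n$ w.h.p. So $Bh\in K_T$ w.h.p. Moreover,
$$\frac{\langle\mathbf g,Bh\rangle}n\to\psi,\qquad\frac{\|Bh\|_2^2}n\to\psi-\mu^2p^2+\mu^2(p+2\zeta)^2 .$$
By (3.8),
$$\liminf\operatorname{sdim}K_{T_n}/n>\delta'\qquad\text{whenever }|T_n|=o(n).\tag{3.9}$$

Now let $x\ne0$ satisfy $f(x)<\infty$, and suppose that $y=x/\|x\|_2$ satisfies $\|y-u\|_2<\zeta$. Put $T(x)=\{i\in S:x_i\le0\}$, and suppose that $K_{T(x)}$ contains a nonzero vector $Bh\in\ker\Pi$. Then $Ah=0$, and $h_i\ge0$ wherever $x_i\le0$. For small $t>0$ we therefore have $f(x+th)=f(x)$ and
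$$\|x+th\|_1-\|x\|_1-t\alpha\langle y,h\rangle\le t\langle\mathbf 1-\alpha y,h\rangle<0 .$$
So $x$ does not minimize $f+\|\cdot\|_1-\alpha\langle y,\cdot\rangle$. For $x=\bar x$ we have $T(x)=\emptyset$, and the required vector exists w.h.p. by (3.9) and Lemma 1.1(ii). This proves (i) and (ii).

Finally, let $\Pi$ be Gaussian. There is $\zeta_1>0$ such that $\operatorname{sdim}K_T\ge\delta'n$ for all large $n$ and all $|T|\le\zeta_1n$, since otherwise a diagonal sequence would contradict (3.9). By Lemma 1.1(iii), each such cone meets $\ker\Pi$ trivially with probability at most $4e^{-c_2n}$, where $c_2>0$ depends only on $\delta'-\delta$. After decreasing $\zeta_1$, there are at most $e^{c_2n/2}$ such sets $T$. So w.h.p. all these cones meet $\ker\Pi$ nontrivially.

If $\|x-\bar x\|_2\le\zeta_0R$ with $\zeta_0<1$, then $\|y-u\|_2\le2\zeta_0$, and for every $a>0$,
$$|T(x)|\le|\{i\in S:\bar x_i\le a\}|+\zeta_0^2R^2/a^2 .$$
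Since $X>0$, we can choose $a$ and then $\zeta_0<\zeta/2$ so that this is at most $\zeta_1n$ for large $n$. ∎

### 3.3 The exact threshold

**Theorem 3.4.** *Let $0<\rho<1$, and assume that*
$$\rho\le\kappa_X\,\mathbb EX^2.\tag{3.10}$$
*Consider the problem $\min\{r(x):x\in C,\ Ax=A\bar x\}$, with $C=\mathbb R^n$ or $C=\mathbb R^n_+$.*

*(i) If $\delta>\psi(\kappa)$, then w.h.p. $\bar x$ is the unique minimizer and the unique stationary point. DCA reaches it from every starting point after a number of linear programs that is bounded independently of $n$.*

*(ii) If $\delta<\psi(\kappa)$, then w.h.p. $\bar x$ is not a local minimizer, and no DCA sequence converges to it.*

*Proof.* Condition (3.10) says that $\kappa\le\kappa_X$. So (i) follows from Theorem 3.2 and Proposition 2.1(iii). Part (ii) follows from Theorem 3.3(i), because the limit of a convergent DCA sequence is stationary. To see this, pass to the limit along a subsequence in $y^k\in\partial\|x^k\|_2\cap\partial(f+\|\cdot\|_1)(x^{k+1})$. ∎

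Condition (3.10) does not involve $\varepsilon$, and it is easy to check.

**Proposition 3.5.** *Let $X=YZ$, where $Y$ and $Z$ are independent positive variables of mean one (the choice $Y=1$ is allowed). Then (3.10) holds in the following cases.*

*(i) $Z$ is the square of a standard normal variable, and $\rho\in(0,1)$ is arbitrary.*

*(ii) $Z$ is exponential, and $\rho\le1/3$.*

*(iii) $Z$ is uniform on $(0,2)$, and $\rho\le1/9$.*

*By Khinchin's representation of unimodal laws, case (iii) covers every $X$ with a nonincreasing density on $(0,\infty)$.*

*Proof.* Jensen's inequality in $Y$ gives $\kappa_X\ge\kappa_Z$ and $\mathbb EX^2\ge\mathbb EZ^2$. So it suffices to treat $X=Z$. Let $0<t\le1$.

(i) Using $e^{-tv^2/2}\ge1-v^2/2$,
$$\mathbb E(1-Z/t)_+^2=\sqrt{\frac{2t}\pi}\int_0^1(1-v^2)^2e^{-tv^2/2}\,dv\ge\frac{52}{105}\sqrt{\frac{2t}\pi}>0.39\sqrt t .$$
Also $\sqrt t\,(2-t)\le\frac43\sqrt{2/3}<1.09$. Hence $\kappa_Z>1/3$, while $\mathbb EZ^2=3$.

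(ii) The expectation equals $t\int_0^1(1-v)^2e^{-tv}\,dv\ge t/3-t^2/12\ge t(2-t)/6$. Here $\mathbb EZ^2=2$.

(iii) The expectation equals $t/6\ge t(2-t)/12$. Here $\mathbb EZ^2=4/3$. ∎

For example, let the nonzero entries of $\bar x$ be squared Gaussians, so that $\kappa=\rho/3$. The following values come from (1.3) and (1.6).

| Method and matrix | Threshold | Value at $\varepsilon=0.1$ | Ratio to $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$ |
|---|---|---|---|
| $l_1$ (Donoho–Tanner) | $\psi(0)$ | $0.265$ | $2$ |
| DCA, $0/1$ matrix | $\psi(1/6)$ | $0.251$ | $5/3$ |
| DCA, $\rho\to1$ | $\psi(1/3)$ | $0.234$ | $4/3$ |

**Remark 3.1.** The set $C$ can play the role of coherence. Take the centered matrix $G$ and the simplex $C=\{x\ge0:\langle\mathbf 1,x\rangle=\|\bar x\|_1\}$. For $x\in C$ and every $\rho$, we have $\|A(x-\bar x)\|_2\le\|G(x-\bar x)\|_2$. So w.h.p. $G$ satisfies (2.1) on $C$ as soon as $\delta>\inf_\rho\delta^*$. For squared Gaussian amplitudes, $\delta>\psi(1/3)$ suffices. With exact data, the $l_2$ norm maximization of [12] therefore succeeds below the Donoho–Tanner threshold.

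## Concluding remarks

For nonnegative signals and equicorrelated columns, the unmodified DCA for (1.1) needs a constant fraction fewer measurements than $l_1$ regularization. Under (3.10), a single threshold separates the regime where $\bar x$ is not stationary from the regime where it is the only stationary point, and this threshold decreases as the coherence grows.

Two questions remain. When (3.10) fails, we only locate the threshold of DCA between $\psi(\kappa)$ and $\delta^*<\psi(0)$. Our model also does not cover signals with arbitrary signs, or the oversampled cosine matrices used in the experiments of [20].

## 4 Appendix

The number $\psi(\kappa)$ is the threshold for local minimality for every $X$. For global minimality, some hypothesis on $X$ is necessary.

**Proposition 4.1.** *Let $0<\rho<1$, and consider the problem of Theorem 3.4 without assuming (3.10).*

*(i) If $\delta>\psi(\kappa)$, then w.h.p. $\bar x$ is a strict local minimizer.*

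*(ii) If all nonzero entries of $\bar x$ are equal, there is $\delta_1>\psi(\kappa)$ such that, for $\delta<\delta_1$, w.h.p. $\bar x$ is not a global minimizer.*

*Proof.* (i) Take $\theta=\theta_\kappa$, $\lambda=\kappa\theta$ and $d\in(\psi(\kappa),\delta)$. Then $M(\lambda,\sigma)\le\psi(\kappa)$, so (3.1) holds for $\sigma<\bar\sigma=(d-\psi(\kappa))/(2\theta)$. By Lemma 3.1 and (2.3), w.h.p. $r(x)-r(\bar x)\ge c\|x-\bar x\|_2$ for all feasible $x$ near $\bar x$.

(ii) Here $\bar x_i=1$ on $S$, and $\kappa=\rho$. Write $\theta=\theta_\rho$ and $\psi=\psi(\rho)$. For $0<a<1/3$, put $\tau=-a\sqrt s\,(1-\varepsilon a/3)$ and
$$\mathcal H=\Big\{h:\ \bar x+h\ge0,\quad\sum_{i\in S}h_i=-as,\quad\langle\mathbf 1,h\rangle=\tau\Big\}.$$
For $h\in\mathcal H$ and large $n$, the Cauchy–Schwarz inequality on $S$ and on $S^c$ gives
$$\|\bar x+h\|_2^2\ge s(1-a)^2+\frac{(as+\tau)^2}{n-s}\ge s\big[(1-a)^2+\varepsilon a^2\big]>(\sqrt s+\tau)^2 .$$
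Since $\|\bar x+h\|_1=s+\tau$, we get $r(\bar x+h)<s-\sqrt s=r(\bar x)$. It remains to show that $\mathcal H$ meets $\ker A$.

The set $\mathcal H$ is compact and convex and does not contain $0$. So $B\mathcal H$ generates a closed convex cone $K$. Put $\sigma=a/((1-\rho)\theta)$, and define a test vector by
$$h_i=\sigma g_i\,1_{\{\sigma|g_i|\le1/2\}}-a+a_n\quad(i\in S),\qquad h_i=b_n\,\sigma(g_i-\theta)_+\quad(i\notin S),$$
where $a_n$ and $b_n$ are chosen to satisfy the two equations defining $\mathcal H$. By the law of large numbers and (1.4), $a_n\to0$ and $b_n\to1$ in probability. Hence $h\in\mathcal H$ w.h.p.

Let $\omega=\mathbb E[g^2;\ \sigma|g|>1/2]$, so that $\omega\le12\sigma^2$. By (1.3) and (1.5), in probability,
$$\frac{\langle\mathbf g,Bh\rangle}{\sigma n}\to\psi-\varepsilon\omega,\qquad\frac{\|Bh\|_2^2}{\sigma^2n}\to\psi-\varepsilon\omega-\varepsilon\rho(1-\rho)\theta^2\Big[1-\Big(1-\frac{\varepsilon a}3\Big)^2\Big].$$
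Therefore, as $a\to0$,
$$\liminf_n\frac{\operatorname{sdim}K}n\ge\psi+\tfrac23\,\varepsilon^2\rho(1-\rho)\theta^2\,a+O(a^2).$$
Fix $a$ so small that the right side exceeds $\psi$, and call its value $\delta_1$. For $\delta<\delta_1$, Lemma 1.1(ii) shows that w.h.p. $\mathcal H$ meets $\ker A$. ∎
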